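# Limits of the Reduction from the Space Constrained to the Fixed Cost Assortment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Paul showed that, under any random utility choice model, a $\delta$-approximation for the fixed cost assortment problem gives nearly a $\delta/3$-approximation for the space constrained problem. Known Lagrangian techniques raise this guarantee to nearly $\delta/(1+\delta)$. We prove that for $0<\delta<1$ it cannot be raised further unless P = NP. For each such $\delta$ and each $\epsilon>0$, we construct explicit nonparametric choice models whose fixed cost problem has a polynomial time $\delta$-approximation for all revenues and costs, while the cardinality constrained problem is NP-hard to approximate within $\delta/(1+\delta)+\epsilon$. For $\delta=1$, we give models whose fixed cost problem is solved exactly by minimum cuts whenever revenues respect a given order. For these models, beating $1/2$ by a constant would give a constant factor approximation for Densest $k$-Subgraph. Last, we answer a question of Feldman and Paul in the negative. With revenues held fixed, the space constrained problem can be exactly solvable while the fixed cost problem on $n$ products is NP-hard to approximate within $n^{\epsilon-1}$.

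## 1 Introduction

Offering a product uses resources. An assortment model can account for them with a budget, as in the space constrained assortment problem, or with a charge per product, as in the fixed cost assortment problem. Since the second problem is the Lagrangian relaxation of the first, one may hope to design an algorithm for only one of them and obtain the other by a general reduction.

Feldman and Paul (2019) give such a reduction for every random utility maximization (RUM) choice model. From a $\delta$-approximation for the fixed cost problem, they obtain a guarantee of $(1-\epsilon)\delta/3$ under a space constraint and $(1-\epsilon)\delta/2$ under a cardinality constraint. They also ask whether there is a reduction in the opposite direction.

In this paper, we study how far these results can be improved. An example with a large duality gap does not settle the matter. A better reduction might use costs unrelated to space consumption, change the revenues, or inspect the customers' preference lists. To rule out all of these at once, we construct choice models in which the fixed cost problem has an efficient algorithm and the constrained problem remains hard.

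**Contributions.** Our main result, Theorem 3.7, shows that for every $0<\delta<1$ the best possible guarantee is $\delta/(1+\delta)$, up to an arbitrarily small constant, unless P = NP. In terms of ratios larger than one, a space constraint turns a ratio $\alpha>1$ into $\alpha+1$ in the worst case. The lower bound holds for a cardinality constraint and for explicitly listed customer classes that share a single ranking of the products. It also holds when the fixed cost algorithm may be called with arbitrary nonnegative revenues and costs.

The difficulty lies in making the fixed cost problem easy for every input. Costs can delete products, and they can cancel the main terms of the revenue so that only a small but hard remainder is left. We add customer classes that keep the optimal profit large relative to any such remainder. We then place the hardness in a small fraction of the products, which a cardinality constraint forces the retailer to identify.

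Next, we consider exact fixed cost algorithms. Theorem 4.3 shows that $1/2$ is then the limit, provided that Densest $k$-Subgraph has no constant factor approximation. Here our fixed cost algorithm handles all costs and all revenues that respect a given order of the products.

Finally, Theorem 5.1 shows that there is no converse reduction unless P = NP. An exact space constrained algorithm for the given revenues does not yield even an $n^{\epsilon-1}$-approximation for the fixed cost problem, although a guarantee of $1/n$ is always available. This remains so if we are also given a fully polynomial time approximation scheme (FPTAS) for the space constrained problem with arbitrary revenues.

**Literature Review.** The positive side of our threshold is essentially known. Kulik et al. (2015) obtain the ratio $\delta/(1+\delta)-\epsilon$ for subset selection problems with a linear constraint. They show that it is tight for the method of combining two Lagrangian solutions, which does not exclude other algorithms. Badanidiyuru et al. (2012) obtain $1/2-\epsilon$ for subadditive objectives using exact demand queries, which are fixed cost problems. Their algorithm applies to RUM revenue functions. They also prove a matching query lower bound for fractionally subadditive functions. That bound depends on hiding the function from the algorithm, and it does not address RUM models.

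The closest computational lower bound is due to Doron-Arad and Shachnai (2023). Under the Small Set Expansion Hypothesis, they show that $1/2$ is optimal for budgeted independent set in bipartite graphs. We borrow their idea of an instance with two sides, where either side alone is easy to use and it is hard to profit from both. Section 4 is closest to their argument. Section 3 uses a different mechanism, which gives NP-hardness and covers every $\delta<1$.

Our main construction also uses the geometric prices with which Aouad et al. (2018) encode independent sets in assortments, the conflict graph of Feige et al. (1996), and the exhaustive sampling method of Arora et al. (1999). Chen et al. (2022) and El Housni et al. (2025) give reductions from Densest $k$-Subgraph to assortment problems with several product categories.

### 1.1 Organization

Section 2 defines the two problems and records the positive result. Section 3 proves the lower bound for approximate fixed cost algorithms, and Section 4 treats exact ones. Section 5 rules out the converse reduction, and Section 6 concludes.

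## 2 The Fixed Cost and Space Constrained Assortment Problems

Let $N$ be a set of $n$ products with revenues $r_i\ge0$. A **nonparametric choice model** is an explicit list of customer classes, each with a rational weight and a preference list. A class buys the first offered product on its list, and it buys nothing if there is none. Every such model is a RUM model. We write $W_i(S)$ for the total weight of the classes that buy $i$ from assortment $S$, and we set $\mathrm{Rev}(S)=\sum_{i\in S}r_iW_i(S)$. We do not normalize the weights. Dividing them by their sum and multiplying the revenues by that sum gives purchase probabilities and leaves $\mathrm{Rev}$ unchanged.

Given space consumptions $c_i\ge0$ and a limit $C\ge 0$, the **space constrained problem** is

$$\mathrm{OPT}_c=\max\Big\{\mathrm{Rev}(S):\sum_{i\in S}c_i\le C\Big\}.$$

The **cardinality constrained problem** is the case in which all $c_i=1$. Given costs $f_i\ge0$, the **fixed cost problem** is

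$$\mathrm{OPT}_f=\max_{S\subseteq N}\Pi(S),\qquad \Pi(S)=\mathrm{Rev}(S)-\sum_{i\in S}f_i.$$

A $\delta$-approximation is a polynomial time algorithm that returns a solution with at least $\delta$ times the optimal value. We use the standard regularity property of RUM models.

**Fact 2.1.** *If $i\in S\subseteq S'$, then $W_i(S)\ge W_i(S')$.*

Consequently, deleting a product with $r_iW_i(S)<f_i$ strictly increases the profit. Any assortment can therefore be *pruned*, without loss, until

$$r_iW_i(S)\ge f_i\quad\text{for all }i\in S, \tag{1}$$

and every optimal fixed cost assortment satisfies (1). Fact 2.1 also gives $\Pi(S)\le\sum_{i\in S}\Pi(\{i\})$. Hence the best assortment with at most one product is a $1/n$-approximation.

### 2.1 An Attainable Guarantee

The following proposition adapts the arguments of Kulik et al. (2015) and Badanidiyuru et al. (2012). We include it only to show that our lower bounds are matched.

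**Proposition 2.2.** *Consider a RUM model with efficiently computable purchase probabilities and given revenues. If the fixed cost problem has a $\delta$-approximation, then for every fixed $0<\epsilon<1$ the space constrained problem has a $(1-\epsilon)^2\frac{\delta}{1+\delta}$-approximation.*

*Proof.* We can exclude a product by setting $f_i>r_iW_i(\{i\})$ and pruning the output. Exclude all products with $c_i>C$. If $C=0$, one call with zero costs on the remaining products suffices, so assume $C>0$.

Call a product large if $c_i>\epsilon C$. An optimal assortment has at most $1/\epsilon$ large products. Guess this set $B$ and exclude all other large products. Also guess $v$ with $(1-\epsilon)\mathrm{OPT}_c\le v\le\mathrm{OPT}_c$. Polynomially many guesses suffice, because the best feasible singleton is within a factor $n$ of $\mathrm{OPT}_c$.

Let $\beta=\delta/(1+\delta)$ and $\lambda=\beta v/C$. Run the fixed cost algorithm with $f_i=\lambda c_i$ on the remaining products, and let $S$ be its pruned output. If $S$ is feasible, then

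$$\mathrm{Rev}(S)\ge\delta(\mathrm{OPT}_c-\lambda C)\ge\delta(1-\beta)\mathrm{OPT}_c=\beta\,\mathrm{OPT}_c.$$

Otherwise, delete products outside $B$ one at a time until the assortment is feasible. The result uses more than $(1-\epsilon)C$ space. By (1) and Fact 2.1, its revenue is at least $\lambda(1-\epsilon)C\ge(1-\epsilon)^2\beta\,\mathrm{OPT}_c$. □

## 3 Approximate Fixed Cost Algorithms

We reduce from the following result of Feige (1998). Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. There is a constant $0<\xi<1$ for which it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies more than a $1-\xi$ fraction of the clauses. We call the latter formulas *far from satisfiable*.

Our model has basic and premium products. The basic products describe a truth assignment and can earn about 1, plus a further $\kappa$ if the formula is satisfiable. The premium products can earn about 1 within the cardinality limit, but they lose customers to basic products that contradict them. The optimal revenue will thus be about $2+\kappa$ for a satisfiable formula and at most about 1 for a formula that is far from satisfiable. For the fixed cost problem, we will lose a factor of only about $1+\kappa$.

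### 3.1 The Choice Model

**Constants.** Fix rationals $\kappa>0$ and $\eta,\gamma\in(0,1)$. Fix $\zeta\in(0,1)$ such that $(28/\xi)^\zeta(1-\xi/4)\le1-\xi/8$. Choose positive integers $u,s,M,q,t$, in this order and with $t$ a perfect square, so that

$$(1-\xi)^u\le\eta,\qquad 2^u\ge2\kappa,\qquad s\ge\frac{42}{\xi\eta^2},\qquad M\ge1+\frac{2^s7^u}{\eta\gamma},$$

$$\Big(1-\frac{\zeta\eta}{12}\Big)^q\le\eta,\qquad \Big(1-\frac\xi8\Big)^t\le\eta,\qquad 2^{t-s-u}\ge\frac1\eta,\qquad \sqrt t\ge\frac{7q}{\eta\gamma}.$$

None of these depends on the formula. For a formula with variables $[\nu]=\{1,\dots,\nu\}$ and $m=5\nu/3$ clauses, set

$$P=\nu^s,\quad K=m^u,\quad Z=(7m)^u,\quad k=m^t,\quad \mu=\eta M^{-Z},\quad R=\frac{2\cdot7^t}{\gamma\mu}.$$

**Views.** A *view* is a clause together with one of the seven assignments to its variables that satisfy it. Let $\mathcal T$ be the set of all $7m$ views. Define a graph $H$ on $\mathcal T^u$ by joining two tuples if, in some coordinate, their views give different values to a variable. Number the vertices of $H$ as $1,\dots,Z$.

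In an independent set of $H$, the views that occur in any one coordinate agree with a single truth assignment. They therefore belong to distinct clauses satisfied by that assignment. Hence every independent set has size at most $K$, and at most $(1-\xi)^uK\le\eta K$ if the formula is far from satisfiable. If the formula is satisfiable, there is an independent set of size $K$.

**Products.** A *basic product* is a triple $(p,a,z)$ with a *group* $p\in[\nu]^s$, a *label* $a\in\{0,1\}^s$, and a *level* $z\in[Z]$. The label proposes the value $a_h$ for the variable $p_h$. The *premium products* are the tuples $j\in J=\mathcal T^t$.

All preference lists follow one ranking. The basic products come first, group by group, and by increasing level within each group, with ties broken in a fixed way. The premium products come last, in a fixed order. The word "first" always refers to this ranking.

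**Probes.** For a variable $x$ and a bit $b$, an *$(x,b)$-probe* is a pair $(h,p)$ with $h\in[s]$ and $p_h=x$. Its *blocking set* consists of the products $(p,a,z)$ of group $p$ with $a_h\ne b$. For a set $X$ of basic products, define three quantities in $[0,1]$:

- $y_{x,b}(X)$ is the fraction of $(x,b)$-probes whose blocking set meets $X$;
- $\ell_\tau(X)$ is the average of $y_{x,b}(X)$ over the three pairs $(x,b)$ in the view $\tau$;
- $d_j(X)=\frac1t\sum_{e=1}^t\ell_{j_e}(X)$ for $j\in J$.

A *probe of $j$* is a choice of a coordinate $e$, a pair $(x,b)$ in $j_e$, and an $(x,b)$-probe. There are $D=3ts\nu^{s-1}$ such choices, and $d_j(X)$ is the fraction whose blocking set meets $X$. Each $\ell_\tau$ is nondecreasing in $X$. It is also a sum over groups of terms that depend only on the part of $X$ in that group.

**Customers.** Table 1 gives the six types of customer classes.

| Type | One class for each | Weight | Products on the list |
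|---|---|---|---|
| 1 | group $p$ and level $z$ | $M^{-z}/P$ | those of group $p$ with level at most $z$ |
| 2 | group $p$ and level $z$ | $\kappa M^{-z}/(PK)$ | those of group $p$ whose level is $z$ or a smaller neighbor of $z$ in $H$ |
| 3 | $j\in J$ and $q$-tuple of probes of $j$ | $1/(RkD^q)$ | the $q$ blocking sets, and $j$ |
| 4 | $j\in J$ | $\eta/(Rk)$ | all basic products, and $j$ |
| 5 | (a single class) | $\mu$ | all basic products |
| 6 | (a single class) | $\eta/R$ | all premium products |

*Table 1: The customer classes. Types 4, 5 and 6 serve only to make the fixed cost problem tractable.*

The model can be written down in polynomial time. We record three of its properties. First, types 3 and 4 together have weight

$$7^t(1+\eta)/R\le\gamma\mu. \tag{2}$$

Second, if $X$ is the set of basic products in $S$, then every premium product $j\in S$ satisfies

$$R\,W_j(S)=\frac{(1-d_j(X))^q}{k}+\frac\eta k\,\mathbb 1[X=\emptyset]+\eta\,\mathbb 1[j\text{ is the first premium product in }S]. \tag{3}$$

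Third, call a level $z$ *active* in group $p$ if the type 2 class $(p,z)$ buys a product of level $z$. The active levels of a group are independent in $H$. Indeed, if $z'<z$ are adjacent and level $z'$ is offered, then class $(p,z)$ buys below level $z$.

### 3.2 The Cardinality Constrained Assortment Problem

In this subsection, a basic product of level $z$ has revenue $M^z$ and every premium product has revenue $R$. The cardinality limit is $C=k+PK$. Since $PK\le m^{s+u}\le\eta k$, we have $C\le(1+\eta)k$.

We begin by showing that, for a formula far from satisfiable, even a small share of the groups blocks almost all of the premium revenue.

**Lemma 3.1.** *Suppose that the formula is far from satisfiable. Let $|S|\le C$, and suppose that the basic part $X$ of $S$ meets a fraction $\pi\ge\eta$ of the groups. Then*

$$\frac1k\sum_{j\in S\cap J}(1-d_j(X))^q\le3\eta.$$

*Proof.* Let $\phi(p)$ indicate that $X$ meets group $p$, and let $\phi_h(x)$ be the mean of $\phi$ over the groups with $p_h=x$. For a uniformly random $p$, the variables $\phi_h(p_h)$ are independent, and the covariance of each with $\phi(p)$ equals its own variance. Thus

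$$0\le\operatorname{Var}\Big(\phi(p)-\sum_h\phi_h(p_h)\Big)=\operatorname{Var}(\phi)-\sum_h\operatorname{Var}(\phi_h),$$

and so $\sum_h\operatorname{Var}(\phi_h)\le1/4$. The function $\bar\phi(x)=\frac1s\sum_h\phi_h(x)$ has mean $\pi$, and by convexity its variance is at most $1/(4s)$. Call a variable $x$ *exceptional* if $\bar\phi(x)<\eta/2$. By Chebyshev's inequality, at most $\nu/(s\eta^2)$ variables are exceptional.

For a given pair $(h,p)$, the blocking sets for $b=0$ and $b=1$ partition group $p$. Hence $y_{x,0}(X)+y_{x,1}(X)\ge\bar\phi(x)$. If $x$ is not exceptional, at most one bit $b$ has $y_{x,b}(X)<\eta/4$. Assign this bit to $x$ when it exists, and complete the truth assignment arbitrarily.

Call a view *clear* if $y_{x,b}(X)<\eta/4$ for all three of its pairs. A clause with no exceptional variable has at most one clear view, and it has one only if our assignment satisfies it. At most $5\nu/(s\eta^2)=3m/(s\eta^2)$ clauses contain an exceptional variable. The number of clear views is therefore at most

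$$(1-\xi)m+\frac{21m}{s\eta^2}\le(1-\xi/2)m.$$

Give each clear view mass 1 and every other view mass $\xi/28$. The total mass is at most $(1-\xi/4)m$. A tuple with at most $\zeta t$ views that are not clear has product mass at least $(\xi/28)^{\zeta t}$. Consequently, the number of such tuples is at most

$$(28/\xi)^{\zeta t}(1-\xi/4)^tm^t\le(1-\xi/8)^tk\le\eta k.$$

A view $\tau$ that is not clear has $\ell_\tau(X)\ge\eta/12$. Every remaining tuple $j$ thus has $d_j(X)\ge\zeta\eta/12$, and so $(1-d_j(X))^q\le\eta$. The quantity in the lemma is at most $\eta+\eta C/k\le3\eta$. □

**Proposition 3.2.** *If the formula is satisfiable, then $\mathrm{OPT}_c\ge2+\kappa$. If it is far from satisfiable, then $\mathrm{OPT}_c\le1+(9+2\kappa)\eta$.*

*Proof.* Suppose that $\psi$ is a satisfying assignment, and let $I$ be an independent set of $H$ of size $K$. In each group, offer the $K$ products whose label agrees with $\psi$ and whose level lies in $I$. Also offer the $k$ premium products all of whose views agree with $\psi$. This uses $C$ products.

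In each group, the type 1 class of level $\min I$ pays $1/P$, and the type 2 classes with levels in $I$ pay $\kappa/P$ in total. Each offered premium product has $d_j=0$ and earns at least $1/k$. The revenue is at least $2+\kappa$.

Now suppose that the formula is far from satisfiable. Let $S$ be feasible, with a basic part $X$ that meets a fraction $\pi$ of the groups. Consider a group whose lowest offered level is $z_0$. Its type 1 classes pay

$$\sum_{z\ge z_0}\frac{M^{z_0-z}}P\le\frac{1+\eta}{P}.$$

The group has at most $\eta K$ active levels, whose type 2 classes pay at most $\kappa\eta/P$. Every other type 2 class buys below its own level or not at all. Together these pay at most $Z\kappa/(PKM)\le\kappa\eta/P$.

By (2), types 3, 4 and 5 spend at most $2\mu M^Z=2\eta$ on basic products. Types 4 and 6 spend at most $\eta C/k+\eta\le3\eta$ on premium products. Therefore

$$\mathrm{Rev}(S)\le\pi(1+\eta+2\kappa\eta)+5\eta+\frac1k\sum_{j\in S\cap J}(1-d_j(X))^q.$$

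If $\pi\ge\eta$, Lemma 3.1 gives the claim. If $\pi<\eta$, the first term is at most $2\eta+2\kappa\eta$ and the last is at most $C/k\le1+\eta$, which also gives the claim. □

### 3.3 The Fixed Cost Assortment Problem

We now let the revenues $r\ge0$ and the costs $f\ge0$ be arbitrary, and we assume nothing about the satisfiability of the formula. Let $S^*$ be an optimal assortment with basic part $X^*$. For $j\in J$, write $\rho_j=r_j/R$.

By (3), the profit of an assortment without basic products is additive once its first product is fixed. We can therefore find the best such assortment exactly, and we assume from now on that $X^*\ne\emptyset$.

By enumeration, we may assume that we know the first group $p_0$ that meets $X^*$ and the first premium product $j_0$ of $S^*$. Let $J_0$ be the set of premium products $j$ after $j_0$ with $f_j\le\rho_j/k$. If $S^*$ has no premium product, set $J_0=\emptyset$ and omit every reference to $j_0$. For $d\ge0$, write $(1-d)_+=\max\{0,1-d\}$ and define

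$$F_j(d)=\begin{cases}\max\{0,\ \rho_j(1-d)_+^q/k-f_j\}&\text{if }j\in J_0,\\ \rho_j(1-d)_+^q/k+\eta\rho_j-f_j&\text{if }j=j_0,\\ 0&\text{otherwise.}\end{cases}$$

Each $F_j$ is convex, nonincreasing and $L_j$-Lipschitz, where $L_j=q\rho_j/k$ in the first two cases and $L_j=0$ in the third. Let $L_{\rm sum}=\sum_{j\in J}L_j$ and $L_{\max}=\max_{j\in J_0}L_j$, with $L_{\max}=0$ if $J_0$ is empty. These quantities depend on gross revenues. The next lemma bounds them by the optimal net profit.

**Lemma 3.3.** *We have $kL_{\max}\le(q/\eta)\mathrm{OPT}_f$ and $L_{\rm sum}\le(2q/\eta)\mathrm{OPT}_f$.*

*Proof.* By (3), each $j\in J_0$ has $\Pi(\{j\})\ge\eta\rho_j$, which gives the first bound. Similarly, $\Pi(J_0)\ge\eta\sum_{j\in J_0}\rho_j/k$. Since $X^*\ne\emptyset$, equation (3) shows that $j_0$ earns at least $\eta\rho_{j_0}/k$ more when offered alone than it does in $S^*$. With (1), this gives $\Pi(\{j_0\})\ge\eta\rho_{j_0}/k$. Adding the last two profit inequalities gives the second bound. □

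We next replace the profit by a simpler objective. A *selection* is a set of basic products with at most one product from each group and none from the groups before $p_0$. For a product $i$ in group $p_0$, let $w_i=W_i(\{i\})$. For any other basic product $i$, let $w_i$ be the total weight of the type 1 and type 2 classes that list $i$. Set $v_i=r_iw_i-f_i$, and for a selection $Y$ define

$$\Phi(Y)=\sum_{i\in Y}v_i+\sum_{j\in J}F_j(d_j(Y)).$$

**Lemma 3.4.** *From any selection $Y$ we can compute an assortment with profit at least $\Phi(Y)$. Further, there is a selection $Y^*$ with*

$$\Phi(Y^*)\ge\frac{1-\gamma}{1+\kappa+\kappa\gamma}\,\mathrm{OPT}_f.$$

*Proof.* For the first claim, offer $Y$, $j_0$, and every $j\in J_0$ with $F_j(d_j(Y))>0$. A product of $Y$ in group $p_0$ is first in this assortment, so every class that lists it buys it. Any other product of $Y$ is alone in its group, so every class of type 1 or 2 that lists it buys it. Thus each $i\in Y$ contributes at least $v_i$. By (3), the premium products contribute at least $\sum_jF_j(d_j(Y))$.

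For the second claim, let $i_0$ be the first product of $X^*$. Set $\sigma_{i_0}=0$. For every other $i\in X^*$, let $\sigma_i$ be the revenue that $i$ earns from types 3 and 4 in $S^*$. Such a product gains the type 5 class when it is offered alone, so (1) gives $r_i\mu\le\Pi(\{i\})\le\mathrm{OPT}_f$. By (2),

$$\sum_{i\in X^*}\sigma_i\le\gamma\,\mathrm{OPT}_f. \tag{4}$$

Fix a group $p$ in which $X^*$ has a nonempty part $X_p^*$, and let $V_p=\max\{0,\max_{i\in X_p^*}v_i\}$. The first product $i$ of $X_p^*$ satisfies

$$r_iW_i(S^*)-\sigma_i-f_i\le v_i\le V_p.$$

Consider any other $i\in X_p^*$, with level $z$. No type 1 class buys $i$, because each one that lists $i$ also lists the first product of $X_p^*$. A type 2 class that lists $i$ has level at least $z$. Let $\chi_i$ indicate that the type 2 class $(p,z)$ buys $i$. Summing a geometric series, the type 2 classes that buy $i$ have weight at most $\theta_iM^{-z}/P$, where

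$$\theta_i=\frac\kappa K\Big(\chi_i+\frac1{M-1}\Big)\le\frac{2\kappa}K\le1.$$

Since $w_i\ge M^{-z}/P$ and $f_i\ge0$, it follows that

$$r_iW_i(S^*)-\sigma_i-f_i\le\theta_ir_iw_i-f_i\le\theta_iv_i\le\theta_iV_p.$$

The group has at most $K$ active levels, so $\sum_i\chi_i\le K$. It contains $2^sZ$ products, so

$$\sum_i\theta_i\le\kappa+\frac{\kappa\,2^s7^u}{M-1}\le\kappa+\kappa\gamma.$$

Apart from the terms $\sigma_i$, the group therefore contributes at most $(1+\kappa+\kappa\gamma)V_p$ to $\Pi(S^*)$.

By (1) and (3), every premium product $j\in S^*$ lies in $J_0\cup\{j_0\}$ and contributes exactly $F_j(d_j(X^*))$. Moreover, $F_j(d_j(X^*))\ge0$ for all $j\in J$. Form $Y^*$ by taking a product of $X_p^*$ that attains $V_p$ from each group with $V_p>0$. Since $Y^*\subseteq X^*$, we have $F_j(d_j(Y^*))\ge F_j(d_j(X^*))$ for all $j$. Adding these bounds and using (4) gives

$$\mathrm{OPT}_f\le(1+\kappa+\kappa\gamma)\Phi(Y^*)+\gamma\,\mathrm{OPT}_f.\qquad\square$$

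It remains to maximize $\Phi$. We linearize the functions $F_j$ at the unknown selection $Y^*$. Changing one view of a tuple moves $d_j$ by at most $1/t$, which lets us estimate all coefficients of the linearization from a constant number of guessed values.

**Lemma 3.5.** *In polynomial time, we can find a selection $Y$ with $\Phi(Y)\ge\Phi(Y^*)-\gamma\,\mathrm{OPT}_f$.*

*Proof.* Write $d_j^*=d_j(Y^*)$, and define the secant slopes

$$g_j(d)=\sqrt t\,\big(F_j(d+1/\sqrt t)-F_j(d)\big).$$

Then $-L_j\le g_j\le0$, and $g_j$ is $2L_j\sqrt t$-Lipschitz. For all $d,d'\ge0$,

$$F_j(d')\ge F_j(d)+g_j(d)(d'-d)-L_j/\sqrt t. \tag{5}$$

For $d'$ outside $[d,d+1/\sqrt t]$, this follows from convexity. Inside that interval, it follows from the Lipschitz bound on $F_j$ and from $g_j(d)\le0$.

For $\tau\in\mathcal T$, let

$$G_\tau=\frac1t\sum_{e=1}^t\ \sum_{j:\,j_e=\tau}g_j(d_j^*).$$

Summing (5) over $j$ shows that every selection $Y$ satisfies

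$$\Phi(Y)-\Phi(Y^*)\ge\sum_{i\in Y}v_i-\sum_{i\in Y^*}v_i+\sum_\tau G_\tau\big(\ell_\tau(Y)-\ell_\tau(Y^*)\big)-\frac{L_{\rm sum}}{\sqrt t}.$$

For any vector $\hat G$, the objective $\sum_{i\in Y}v_i+\sum_\tau\hat G_\tau\ell_\tau(Y)$ separates over groups, so we can maximize it exactly over selections. Since $0\le\ell_\tau\le1$, its maximizer $\hat Y$ satisfies

$$\Phi(\hat Y)\ge\Phi(Y^*)-\|G-\hat G\|_1-L_{\rm sum}/\sqrt t. \tag{6}$$

We now construct a polynomial list of candidates for $\hat G$. Write $G=G^0+G^1$, where $G^0$ collects the terms with $j=j_0$. The vector $G^0$ is determined by the single number $d^*_{j_0}$. Let $\bar g_j=g_j$ for $j\in J_0$ and $\bar g_j=0$ otherwise. For $\omega\in J$, let $\omega[e,\tau]$ be the tuple obtained by replacing coordinate $e$ of $\omega$ with $\tau$, and define

$$\Gamma_\tau(\omega)=\frac{|\mathcal T|^{t-1}}t\sum_{e=1}^t\bar g_{\omega[e,\tau]}(d_\omega^*).$$

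The whole vector $\Gamma(\omega)$ is determined by $\omega$ and the single number $d^*_\omega$.

Let $\omega$ be uniformly random. Then $\omega[e,\tau]$ is uniform among the $|\mathcal T|^{t-1}$ tuples with $\tau$ in coordinate $e$. If each argument $d_\omega^*$ were replaced by $d^*_{\omega[e,\tau]}$, the expectation of $\Gamma_\tau(\omega)$ would be exactly $G^1_\tau$. These two arguments differ by at most $1/t$, so

$$\|\mathbb E\,\Gamma(\omega)-G^1\|_1\le\sum_\tau\frac1t\sum_{e=1}^t\sum_{j:\,j_e=\tau}\frac{2L_j}{\sqrt t}=\frac{2L_{\rm sum}}{\sqrt t}.$$

Let $\bar\Gamma$ be the average of $\Gamma$ over $Q=49^t\,t$ independent samples. Since $|\Gamma_\tau(\omega)|\le|\mathcal T|^{t-1}L_{\max}$, each coordinate of $\bar\Gamma$ has standard deviation at most $|\mathcal T|^{t-1}L_{\max}/\sqrt Q$. Hence

$$\mathbb E\,\|\bar\Gamma-\mathbb E\,\Gamma(\omega)\|_1\le\frac{|\mathcal T|^tL_{\max}}{\sqrt Q}=\frac{kL_{\max}}{\sqrt t}.$$

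For some choice of the $Q$ samples, the error is at most this expectation. For that choice, take $\hat G=G^0+\bar\Gamma$. By (6) and Lemma 3.3,

$$\Phi(Y^*)-\Phi(\hat Y)\le\frac{3L_{\rm sum}+kL_{\max}}{\sqrt t}\le\frac{7q}{\eta\sqrt t}\,\mathrm{OPT}_f\le\gamma\,\mathrm{OPT}_f.$$

Every $d_j^*$ lies in $\{0,1/D,\dots,1\}$. We can therefore enumerate the samples, their values $d^*_\omega$, and $d^*_{j_0}$. There are at most $|J|^Q(D+1)^{Q+1}$ possibilities, which is polynomial because $Q$ is a constant. We compute $\hat Y$ for each one and keep the selection with the largest value of $\Phi$. □

**Proposition 3.6.** *For the models of Section 3.1, the fixed cost problem with arbitrary nonnegative revenues and costs has a deterministic approximation algorithm with guarantee*

$$\frac{1-\gamma}{1+\kappa+\kappa\gamma}-\gamma.$$

*Proof.* For each guess of $p_0$ and $j_0$, run the algorithm of Lemma 3.5 and convert its output by Lemma 3.4. Return the most profitable of these assortments and of the assortments without basic products. If $X^*=\emptyset$, the result is optimal. Otherwise, the correct guess gives the stated bound. □

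Our main theorem follows by choosing the constants.

**Theorem 3.7.** *For every $0<\delta<1$ and $\epsilon>0$, there is a family of nonparametric choice models, each with all of its lists following a common ranking, such that:*

1. *the fixed cost problem has a $\delta$-approximation for all nonnegative revenues and costs;*
2. *the cardinality constrained problem is NP-hard to approximate within $\frac{\delta}{1+\delta}+\epsilon$.*

*Proof.* Choose a rational $0<\kappa<1/\delta-1$ close enough to $1/\delta-1$ that $1/(2+\kappa)<\delta/(1+\delta)+\epsilon$. Choose $\eta$ so that

$$\frac{1+(9+2\kappa)\eta}{2+\kappa}<\frac\delta{1+\delta}+\epsilon.$$

Since $1/(1+\kappa)>\delta$, we can choose $\gamma$ so that the guarantee in Proposition 3.6 is at least $\delta$. Propositions 3.6 and 3.2 now give the two statements. □

In particular, suppose that a polynomial time reduction achieved $\delta/(1+\delta)+\epsilon$ from an arbitrary $\delta$-approximate fixed cost solver for the given model. Supplying it with the algorithm of Proposition 3.6 would prove P = NP, whichever revenues and costs it chose to query.

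## 4 Exact Fixed Cost Algorithms

The algorithm of Section 3.3 is inherently approximate, so the case $\delta=1$ needs a different model. Notation in this section is independent of Section 3.

A **two tier model** has basic products $1,\dots,n_0$ and a set $J$ of premium products. Each basic product $i$ has a class with the list $[i]$. Each premium product $j$ has a set $B_j\subseteq[n_0]$ and one class. The list of this class consists of $B_j$ in increasing order, then $j$, and then the remaining basic products in decreasing order. Class weights are arbitrary. We call the revenues **ordered** if $r_1\le\dots\le r_{n_0}\le r_j$ for all $j\in J$.

### 4.1 The Fixed Cost Assortment Problem

If the list of a premium class ended at $j$, its purchases of basic products would add a coverage term to the profit. The last part of the list removes this difficulty.

**Proposition 4.1.** *Under a two tier model with ordered revenues, the fixed cost problem can be solved exactly with $n_0$ minimum cut computations.*

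*Proof.* If no basic product is offered, the profit is additive. Otherwise, enumerate the largest offered basic product $z$. Let $x_i=1$ indicate that basic product $i$ is *not* offered, so that $x_z=0$ and $x_i=1$ for $i>z$. Let $y_j=1$ indicate that premium product $j$ is offered. With $r_0=0$, the class of $j$ pays, per unit of weight,

$$\sum_{l=1}^z(r_l-r_{l-1})\prod_{i\in B_j,\ i<l}x_i\ +\ (r_j-r_z)\,y_j\prod_{i\in B_j}x_i.$$

Indeed, if $i$ is the smallest offered member of $B_j$, this expression equals $r_i$. If no member of $B_j$ is offered, it equals $r_j$ when $y_j=1$ and $r_z$ when $y_j=0$.

The other revenues and the costs are affine in $(x,y)$. The profit is therefore a polynomial in binary variables whose nonlinear terms have nonnegative coefficients. Create a node for each variable and each nonlinear monomial, weighted by its coefficient, with arcs from each monomial to its variables. Maximizing the profit is then a maximum weight closure problem, which one minimum cut solves (Rhys 1970, Picard 1976). □

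### 4.2 The Cardinality Constrained Assortment Problem

In Densest $k$-Subgraph, we are given a graph $(V,E)$ and seek $k$ vertices that induce as many edges as possible.

**Proposition 4.2.** *Fix a rational $0<\epsilon\le1/2$. Suppose that the cardinality constrained problem has a $(1/2+\epsilon)$-approximation under two tier models with ordered revenues taking two values. Then Densest $k$-Subgraph has an $\epsilon^5/72$-approximation.*

*Proof.* Assume $k\ge2$ and $E\ne\emptyset$. By enumeration, we may assume that we know the optimal number of edges $e^*\ge1$. Let $\eta=\epsilon/3$, and let $Q$ be a power of two with $k/\eta\le Q<2k/\eta$. Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{|V|,Q\}$ elements. Identify $V$ with a subset of $\mathbb F$, and fix a subset $\mathbb F_0\subseteq\mathbb F$ of size $|\mathbb F|/Q$.

The basic products are the $n_0=|\mathbb F|^2$ pairs $i=(a,b)\in\mathbb F^2$. Each has revenue 1 and class weight $1/n_0$. Associate with $i$ the set

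$$T_i=\{v\in V:av+b\in\mathbb F_0\}.$$

For a uniformly random $i$, the events $v\in T_i$ are pairwise independent and have probability $1/Q$.

For each edge, create $L=\lceil n_0/\eta\rceil$ premium products. Each has revenue $R=|E|/\eta$ and class weight $1/(RLe^*)$. Its set $B_j$ consists of all $i$ for which $T_i$ contains an endpoint of the edge. The cardinality limit is $C=Le^*+n_0$.

Let $U^*$ be an optimal vertex set. Offer all premium products of the edges inside $U^*$, and all basic products with $T_i\cap U^*=\emptyset$. This assortment is feasible. Its premium products earn 1 and its basic products earn at least $1-k/Q\ge1-\eta$. The assumed algorithm therefore returns an assortment $S$ with

$$\mathrm{Rev}(S)\ge(1/2+\epsilon)(2-\eta)\ge1+2\epsilon-\eta.$$

Let $\pi\le1$ be the fraction of basic products that $S$ offers. Let $A$ be the revenue from its premium products, so that $A\le C/(Le^*)\le1+\eta$. The premium classes have total weight at most $\eta$, and hence $\mathrm{Rev}(S)\le\pi+A+\eta$. It follows that $\pi\ge2\epsilon-3\eta=\epsilon$ and $A\ge\epsilon$.

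The premium products that are purchased thus come from at least $\epsilon e^*$ distinct edges. Let $U$ be the set of endpoints of these edges. Every offered basic product has $T_i\cap U=\emptyset$. For a random $i$, the size $|T_i\cap U|$ has mean $|U|/Q$ and variance at most its mean. Chebyshev's inequality gives

$$\epsilon\le\pi\le\Pr(T_i\cap U=\emptyset)\le Q/|U|,$$

and so $|U|\le6k/\epsilon^2$.

If $|U|\le k$, add arbitrary vertices. Otherwise, repeatedly delete a vertex of minimum degree from the subgraph induced by $U$ until $k$ vertices remain. A deletion from $l$ vertices keeps at least a $1-2/l$ fraction of the edges. In total, we keep at least the fraction

$$\frac{k(k-1)}{|U|(|U|-1)}\ge\frac{\epsilon^4}{72},$$

which leaves at least $\epsilon^5e^*/72$ edges. □

**Theorem 4.3.** *Under two tier models with ordered revenues, the fixed cost problem can be solved exactly in polynomial time. Unless Densest $k$-Subgraph has a constant factor approximation, the cardinality constrained problem on these instances has no $(1/2+\epsilon)$-approximation for any fixed $\epsilon>0$.*

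*Proof.* Combine Propositions 4.1 and 4.2. □

Manurangsi (2026, Theorem 1) rules out every constant factor approximation for Densest $k$-Subgraph under the Almost-Exponential Time Hypothesis. This hypothesis states that, for every $\gamma>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-\gamma}})$. The lower bound in Theorem 4.3 therefore holds under it.

## 5 The Converse Reduction

Feldman and Paul (2019) ask whether an exact space constrained algorithm can serve as a black box for solving the fixed cost problem. Their own reduction keeps the choice model and the revenues fixed. In that setting, the answer is negative unless P = NP. The example adds a small hard term to a rapidly growing additive revenue. This term never changes which of two assortments earns more, but fixed costs can cancel everything else.

**Theorem 5.1.** *There is a family of nonparametric choice models, with lists of length at most two, such that:*

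1. *with unit revenues, the space constrained problem can be solved exactly in polynomial time for all space consumptions and limits;*
2. *with arbitrary nonnegative revenues, the space constrained problem has an FPTAS;*
3. *with unit revenues, the fixed cost problem is NP-hard to approximate within $n^{\epsilon-1}$ for every fixed $0<\epsilon<1$.*

*Proof.* Take a simple graph on $N=[n]$. For each vertex $i$, create a class with list $[i]$ and weight $a_i=n^22^{n+i}$. For each edge $\{i,j\}$ with $i<j$, create a class with list $[i,j]$ and weight 2. The edge classes have total weight less than $n^2$.

We have $a_i-\sum_{l<i}a_l>n^2$. With unit revenues, the better of two assortments is therefore the one that contains the largest product on which they differ. Scanning the products from $n$ down to 1, and adding each one that fits, gives an optimal assortment. This proves the first statement.

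For $i\in S$, we have $a_i\le W_i(S)\le(1+2^{-n})a_i$. If $\epsilon\ge2^{-n}$, applying the knapsack FPTAS of Ibarra and Kim (1975) to the values $r_ia_i$ gives a $(1-2\epsilon)$-approximation. If $\epsilon<2^{-n}$, there are fewer than $1/\epsilon$ assortments, and we enumerate them. This proves the second statement.

Finally, let $e(S)$ be the number of edges inside $S$. With unit revenues,

$$\mathrm{Rev}(S)=\sum_{i\in S}\big(a_i+2\deg(i)\big)-2e(S).$$

The costs $f_i=a_i+2\deg(i)-1$ give $\Pi(S)=|S|-2e(S)$. An independent set has profit equal to its size. Conversely, deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $\Pi(S)$. The third statement follows because maximum independent set is NP-hard to approximate within $n^{\epsilon-1}$ (Zuckerman 2007). □

## 6 Conclusion

Unless P = NP, the guarantee that a $\delta$-approximate fixed cost algorithm provides for the space constrained problem under general RUM choice is $\delta/(1+\delta)$, up to an arbitrarily small constant, for every $0<\delta<1$. For exact algorithms with fixed or ordered revenues, the same formula holds provided that Densest $k$-Subgraph has no constant factor approximation. In the opposite direction, an exact space constrained algorithm for the given revenues offers almost no worst case improvement over choosing a single product, unless P = NP.

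Two questions remain. The first is whether the assumption in Theorem 4.3 can be weakened to P ≠ NP. The second concerns a fixed cost algorithm that is exact for *every* revenue vector. Theorem 3.7 allows arbitrary revenues only for approximate algorithms, and Theorem 4.3 allows exact algorithms only for ordered revenues. Our results do not exclude a reduction that beats $1/2$ by using both exact answers and reordered revenues.
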